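\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond Cardinality Constraints: Non-Monotone Adaptive Submodular Maximization over $p$-Systems and Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a non-monotone adaptive submodular function over a $p$-system, with no assumption of pointwise submodularity. Our first result is a policy with approximation factor arbitrarily close to $(p+1)^{1+1/p}=p+\ln p+O(1)$ that makes a nearly linear number of oracle queries. The previous factor in this setting was $2p+4$, and no factor below $p+1/2$ is possible with polynomially many queries. The new factor is smaller even than the best one known for the classical non-adaptive problem, whose second-order term has been of order $\sqrt p$ since 2017. Our second result removes the logarithm in the non-adaptive case. We give a deterministic algorithm with nearly linear query complexity and factor arbitrarily close to $p+2+1/p$. This determines the approximability of non-monotone submodular maximization over $p$-systems up to an additive constant. The same factor is achieved adaptively over $p$-extendible systems. Our third result is a policy with approximation ratio $0.312$ for an arbitrary matroid, where the previous ratio was $1/6$.
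\end{abstract}

\section{Introduction}
Matroids, matchings and intersections of matroids are all examples of \emph{$p$-systems}. For a monotone submodular objective, the greedy algorithm has approximation ratio $1/(p+1)$ over any $p$-system \citep{fnw}. We call the reciprocal of a ratio a \emph{factor}. With polynomially many oracle queries, no algorithm has a constant factor below $p$ \citep{bv}, or even below $p+1/2$ \citep{fhk17}.

Non-monotone objectives have proved harder. \citet{grst} obtain a factor of $O(p)$, \citet{mbk} obtain $2p+O(1)$, and \citet{fhk17} obtain $p+O(\sqrt p)$. To our knowledge the best factors are $(1+\sqrt p)^2$ for randomized algorithms \citep{han} and $(1+\sqrt{p+2})^2$ for deterministic ones \citep{fhk23}. A factor of $p+O(1)$ is known for the smaller class of $p$-extendible systems \citep{fhk17}. For matroid intersections even the leading constant can be lowered \citep{fw}.

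In the adaptive version of the problem, every item has a random state that is revealed when the item is selected. States may be correlated, and a selection cannot be undone. For instance, a firm may run promotions one after another, observe the response to each, and respect quotas on regions, products and channels. The quotas form a $p$-system, and the objective is non-monotone because promotions can interfere with one another. \citet{gk,gkm} introduce adaptive submodularity and extend the factor $p+1$ to adaptive monotone objectives. For non-monotone objectives and a cardinality constraint, \citet{gkk} obtain the ratio $1/e$ under the extra assumption of pointwise submodularity. \citet{tang21} removes this assumption, gives a linear-time policy, and leaves general matroid constraints for future work. \citet{tang22} later obtains the factor $2p+4$ for $p$-systems. With pointwise submodularity, \citet{han} obtain $(1+\sqrt{p+1})^2$.

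\textbf{Our contributions.} We show that non-monotonicity costs very little over a $p$-system. Table~\ref{tab} summarizes the results.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the adaptive factor $(p+1)^{1+1/p}$, whose leading term is optimal. For every integer $p\ge2$ it also beats the non-adaptive factor $(1+\sqrt p)^2$. The policy is greedy, except that the marginal utility of each item is multiplied by a random weight drawn in advance.
\item Theorem~\ref{thm:price} gives the non-adaptive factor $p+2+1/p$, which is within $3/2+1/p$ of the lower bound. The algorithm runs greedy logarithmically many times and raises the price of items that are chosen too often.
\item Theorem~\ref{thm:matroid} gives the adaptive ratio $0.312$ for every matroid. For comparison, the ratio of \citet{tang21} for a cardinality constraint is $1/e\approx0.368$.
\end{itemize}
We do not show that the term $\ln p$ is necessary in the adaptive setting, nor that $0.312$ is optimal.

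\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
Setting & Previous factor & This paper & Lower bound\\ \hline
Adaptive, $p$-system & $2p+4$;\ \ $(1+\sqrt{p+1})^2\,{}^\dagger$ & $(p+1)^{1+1/p}$ & $p+1/2$\\
Adaptive, $p$-extendible & $2p+4$;\ \ $(1+\sqrt{p+1})^2\,{}^\dagger$ & $p+2+1/p$ & $p+1/2$\\
Non-adaptive, $p$-system & $p+2\sqrt p+1$ & $p+2+1/p$ & $p+1/2$\\
Adaptive, matroid & $6$;\ \ $5.83\,{}^\dagger$ & $3.21$ & $17/8$
\end{tabular}
\caption{Factors up to an arbitrarily small error. A dagger marks results that need pointwise submodularity. The lower bounds are from \citet{fhk17} and \citet{fk}.}
\label{tab}
\end{table}

Several of our ingredients come from earlier work. Random multiplicative weights on a greedy rule, and their analysis through a critical rank, come from online matching \citep{agkm,djk}. Decreasing thresholds are due to \citet{bv}. Controlling non-monotonicity by bounding the probability of selecting each item is the approach of \citet{bfns}. \citet{fhk17} implement it by subsampling, and \citet{bf} implement it deterministically. Our prices follow the multiplicative weights rule \citep{ahk}.

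\section{Preliminaries}
We write $A+e$ for $A\cup\{e\}$, and $z(A)=\sum_{e\in A}z_e$ for a vector $z$.

\subsection{Items and States}
Let $E$ be a set of $n$ items and $O$ a finite set of states. A \emph{realization} is a map $\phi:E\to O$, and $\Phi$ is a random realization with an arbitrary prior. A \emph{partial realization} $\psi$ assigns states to a subset $\dom(\psi)\subseteq E$. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$, and $\Phi\sim\psi$ if $\Phi$ extends $\psi$. Only partial realizations of positive probability are considered. The utility is a function $f:2^E\times O^E\to\mathbb R_{\ge0}$.

\subsection{Policies and Problem Formulation}
A policy $\pi$ selects items one at a time, using the states seen so far and random bits independent of $\Phi$. Let $E(\pi,\Phi)$ be the set it selects, and let $f_{avg}(\pi)=\E[f(E(\pi,\Phi),\Phi)]$. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from a fresh start. It selects the union of the two sets, so $f_{avg}(\pi@\pi')=f_{avg}(\pi'@\pi)$.

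\begin{definition}[$p$-Systems]
Let $\I\subseteq 2^E$ be nonempty and closed under subsets, and call its members independent. For $p\ge1$, $\I$ is a \emph{$p$-system} if, for every $X\subseteq E$, the sizes of any two maximal independent subsets of $X$ differ by a factor of at most $p$. It is \emph{$p$-extendible} if, whenever $A\subseteq B\in\I$, $e\notin B$ and $A+e\in\I$, there is $Y\subseteq B\setminus A$ with $|Y|\le p$ and $(B\setminus Y)+e\in\I$.
\end{definition}

Every $p$-extendible system is a $p$-system, and the $1$-systems are the matroids. We access $\I$ through an independence oracle and assume that all singletons are independent. A policy is feasible if it always selects an independent set. Let $\pi^{opt}$ be a deterministic optimal feasible policy, $\OPT=f_{avg}(\pi^{opt})$, and $S^*=E(\pi^{opt},\Phi)$. Let $\Psi^{opt}$ be the partial realization that $\pi^{opt}$ observes.

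\subsection{Adaptive Submodularity}
The value oracle returns the conditional expected marginal utility
\[
\Delta(e\mid\psi)=\E\big[f(\dom(\psi)+e,\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi\big].
\]

\begin{definition}[Adaptive Submodularity, \citealp{gk}]
The function $f$ is adaptive submodular if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

We record two standard facts. Let $\psi_e$ be everything a policy $\pi$ has observed just before it first selects $e$. Conditioning on the random bits and the history at each step gives
\begin{equation}\label{eq:tele}
f_{avg}(\pi)=\E[f(\emptyset,\Phi)]+\E\Big[\sum_{e\in E(\pi,\Phi)}\Delta(e\mid\psi_e)\Big].
\end{equation}
Suppose that $\pi$ ends with the set $A$ and the partial realization $\Psi$. Applying \eqref{eq:tele} to $\pi@\pi^{opt}$ and using adaptive submodularity gives
\begin{equation}\label{eq:upper}
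f_{avg}(\pi^{opt}@\pi)\le f_{avg}(\pi)+\E\Big[\sum_{e\in S^*\setminus A}\Delta(e\mid\Psi)\Big].
\end{equation}
Let $M=\max_e\Delta(e\mid\emptyset)$, so that $M\le\OPT$. If $M\le0$, then selecting nothing is optimal by \eqref{eq:upper}. We therefore assume $M>0$.

\section{Adaptive Perturbed Greedy Policy}\label{sec:apg}
Fix $\epsilon\in(0,1/3)$. Let $J=\lceil\log_{1+\epsilon}(n/\epsilon)\rceil$ and $\tau_j=M(1+\epsilon)^{-j}$. A \emph{sweep} starts from $A=\emptyset$ and makes passes $j=0,\dots,J$ over the items in a fixed order. An item $e\notin A$ is \emph{tested} if $A+e\in\I$ when its turn comes. A tested item is selected if its current score is at least $\tau_j$. We write $\tau(a)$ for the threshold at which $a$ is selected.

The Adaptive Perturbed Greedy Policy $\pi^{apg}$ (Algorithm~\ref{alg:apg}) is a single sweep with score $w(u_e)\Delta(e\mid\psi)$, where $u_e$ is a uniformly random \emph{rank}. We set $w(u)=0$ for $u>q$, and use the following parameters.
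\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & $\lambda$ & $q$ & $w(u)$ for $u\le q$\\ \hline
$p$-system & $p-1$ & $1-(p+1)^{-1/p}$ & $\big(p+1-(1-u)^{-p}\big)/p$\\
$p$-extendible & $0$ & $1/(p+1)$ & $1-pu/(1-u)$
\end{tabular}
\end{center}
In both cases $q\le1/2$, and $w$ decreases strictly from $1$ to $0$ on $[0,q]$. Differentiating both sides verifies that
\begin{equation}\label{eq:w}
(1-u)(1-w(u))=\int_0^u\big(p-\lambda w(v)\big)\,dv\qquad\text{for }0\le u\le q.
\end{equation}

\begin{algorithm}[h]
\caption{Adaptive Perturbed Greedy Policy $\pi^{apg}$}
\label{alg:apg}
\begin{algorithmic}[1]
\STATE $A=\emptyset$; $\psi=\emptyset$; draw $u_e$ uniformly from $[0,1]$, independently for each $e\in E$;
\FOR{$j=0,\dots,J$}
\FOR{each $e\in E\setminus A$}
\IF{$A+e\in\I$ and $w(u_e)\Delta(e\mid\psi)\ge\tau_j$}
\STATE $A\leftarrow A+e$; observe the state of $e$ and add it to $\psi$;
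\ENDIF
\ENDFOR
\ENDFOR
\RETURN $A$
\end{algorithmic}
\end{algorithm}

To see the purpose of the weights, consider greedy on a plain random sample of density $q$. Its analysis charges $p$ times the gain for the optimal items that become blocked. It charges about $1/q$ times the gain for those that are not sampled, and it loses a fraction $q$ to non-monotonicity. Balancing the last two terms produces $\sqrt p$. With weights, a selected optimal item of small weight is charged little for blocking, and the saving pays for the optimal items that are passed over. Equation~\eqref{eq:w} makes this balance exact.

\begin{theorem}\label{thm:main}
Let $f$ be adaptive submodular. Then $\pi^{apg}$ makes $O(n\epsilon^{-1}\log(n/\epsilon))$ value and independence queries, and
\[
f_{avg}(\pi^{apg})\ge(1-3\epsilon)\,\frac{1-q}{p+1}\,\OPT .
\]
The ratio $(1-q)/(p+1)$ equals $(p+1)^{-(1+1/p)}$ for a $p$-system and $p/(p+1)^2$ for a $p$-extendible system.
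\end{theorem}

\emph{Proof:} Each of the $J+1$ passes makes at most $n$ queries of each kind. The approximation guarantee rests on three lemmas. The first is a threshold version of the usual counting argument for greedy, and it holds for any scores.

\begin{lemma}\label{lem:block}
Let $A$ be the output of a sweep, and let $S\in\I$. For $e\in S\setminus A$, let $y_e\in[0,M]$ satisfy $y_e\le\tau_j$ whenever $e$ is tested in pass $j$. Then
\[
\sum_{e\in S\setminus A}y_e\le\epsilon M+(1+\epsilon)\Big(p\sum_{a\in A\setminus S}\tau(a)+\lambda\sum_{a\in A\cap S}\tau(a)\Big).
\]
\end{lemma}
\emph{Proof:} Let $A_j$ be the solution after pass $j$, and let $Y_j=\{e\in S\setminus A:y_e>\tau_j\}$. No item $e\in Y_j$ is tested in pass $j$, so $A_j+e\notin\I$. We claim that
\begin{equation}\label{eq:count}
|Y_j|\le p|A_j\setminus S|+\lambda|A_j\cap S|.
\end{equation}
In a $p$-system, $A_j$ is a maximal independent subset of $A_j\cup Y_j$, while $(A_j\cap S)\cup Y_j$ is independent. Hence $|Y_j|+|A_j\cap S|\le p|A_j|$, which is \eqref{eq:count}.

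In a $p$-extendible system, insert the items of $A_j\setminus S$ into $S$ one at a time, deleting at most $p$ items outside $A_j$ each time. The resulting independent set contains $A_j$, so all of $Y_j$ has been deleted. This again gives \eqref{eq:count}.

Finally, $\sum_e y_e\le n\tau_J+\sum_{j=1}^J(\tau_{j-1}-\tau_j)|Y_j|$ and $n\tau_J\le\epsilon M$. For each $a\in A$, the differences $\tau_{j-1}-\tau_j$ over those $j\ge1$ with $a\in A_j$ sum to at most $(1+\epsilon)\tau(a)$. Substituting \eqref{eq:count} proves the lemma. $\Box$

\medskip
For the other two lemmas, fix an item $e$, the realization, and all ranks except $u_e$. The \emph{reference run} of $e$ is the run with $u_e=1$, in which $e$ is never selected. Whatever $u_e$ is, the actual run agrees with the reference run until $e$ is selected. The item $e$ is selected at the first test of the reference run at which $w(u_e)\Delta(e\mid\psi)\ge\tau_j$, if there is one.

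Let $m_e$ be the positive part of the marginal utility of $e$ at the end of its reference run. Let $c_e$ be the minimum of $1$ and of the ratios $\tau_j/\Delta(e\mid\psi)$ over the tests of $e$ in that run with $\Delta(e\mid\psi)>0$. Neither number depends on $u_e$. If $e$ belongs to the output $A$ of the actual run, let $g_e>0$ be its marginal utility when it is selected. Adaptive submodularity gives $g_e\ge m_e$.

\begin{lemma}\label{lem:credit}
With expectations taken over $u_e$ alone,
\[
\E\big[\one[e\notin A]\,(1-c_e)m_e\big]\le\E\big[\one[e\in A]\,(p-\lambda w(u_e))g_e\big].
\]
\end{lemma}
\emph{Proof:} Let $u^*\in[0,q)$ satisfy $w(u^*)=c_e$. With probability one, $e\in A$ exactly when $u_e\le u^*$. The left side is therefore $(1-u^*)(1-w(u^*))m_e$. The right side is at least $m_e\int_0^{u^*}(p-\lambda w(v))\,dv$. These two quantities are equal by \eqref{eq:w}. $\Box$

\medskip
The next lemma bounds the loss from non-monotonicity. Under pointwise submodularity it would follow from the sampling lemma of \citet{bfns}. That lemma is unavailable here, and we use a continuous family of auxiliary policies instead.

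\begin{lemma}\label{lem:harm}
$f_{avg}(\pi^{opt}@\pi^{apg})\ge(1-q)\OPT$.
\end{lemma}
\emph{Proof:} For $u\in[0,1]$, consider the first test of $e$ in its reference run at which $w(u)\Delta(e\mid\psi)\ge\tau_j$. Let $X_e(u)=\Delta(e\mid\Psi^{opt}\cup\psi)$ for the partial realization $\psi$ at that test. Let $X_e(u)=0$ if there is no such test. The function $X_e$ is bounded, vanishes on $[q,1]$, and does not depend on $u_e$. Define
\[
x(u)=\sum_{e\in E}\E[X_e(u)],\qquad H(u)=\OPT+\int_0^u x(v)\,dv .
\]
By \eqref{eq:tele}, $f_{avg}(\pi^{opt}@\pi^{apg})=\OPT+\sum_e\E[X_e(u_e)]=H(q)$.

Fix $u\in[0,q]$ and define a policy $\pi^u$, which need not be feasible. It simulates $\pi^{apg}$ and selects every item that $\pi^{apg}$ selects. It also selects any tested item with $w(u)\Delta(e\mid\psi)\ge\tau_j$, where $\psi$ is the partial realization of the simulation. The state of such an item is withheld from the simulation unless and until $\pi^{apg}$ itself selects it.

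Thus $\pi^u$ first selects $e$ at the test that defines $X_e(\min\{u,u_e\})$. At that moment $\pi^{opt}@\pi^u$ has observed an extension of $\Psi^{opt}\cup\psi$. If $e\notin S^*$, its marginal utility is then at most $X_e(\min\{u,u_e\})$ by adaptive submodularity. If $e\in S^*$, both quantities are zero. Since $f\ge0$, equation \eqref{eq:tele} yields
\[
0\le f_{avg}(\pi^{opt}@\pi^u)\le\OPT+\sum_e\E\big[X_e(\min\{u,u_e\})\big]=H(u)+(1-u)x(u).
\]
The function $H(u)/(1-u)$ is absolutely continuous on $[0,q]$. Its derivative is $(H(u)+(1-u)x(u))/(1-u)^2\ge0$ almost everywhere. Hence $H(q)\ge(1-q)H(0)=(1-q)\OPT$. $\Box$

\medskip
We can now finish the proof of the theorem. If $e\notin A$, the actual run is the reference run of $e$, so the final marginal utility of $e$ is at most $m_e$. The numbers $y_e=c_em_e$ satisfy the hypothesis of Lemma~\ref{lem:block}. Indeed, $y_e\le m_e\le M$. If $m_e>0$ and $e$ is tested in pass $j$, then $\Delta(e\mid\psi)\ge m_e$ at that test, so $c_e\le\tau_j/m_e$. Since $\tau(a)\le w(u_a)g_a\le g_a$, Lemma~\ref{lem:block} gives
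\[
\sum_{e\in S^*\setminus A}c_em_e\le\epsilon M+(1+\epsilon)\Big(\sum_{a\in A\setminus S^*}p\,g_a+\sum_{a\in A\cap S^*}\lambda w(u_a)g_a\Big).
\]
The set $S^*$ depends only on the realization, so Lemma~\ref{lem:credit} gives
\[
\E\Big[\sum_{e\in S^*\setminus A}(1-c_e)m_e\Big]\le\E\Big[\sum_{a\in A\cap S^*}(p-\lambda w(u_a))g_a\Big].
\]
By \eqref{eq:tele}, $\E[\sum_{a\in A}g_a]\le f_{avg}(\pi^{apg})$. Adding the two bounds, we get
\[
\E\Big[\sum_{e\in S^*\setminus A}m_e\Big]\le\epsilon\,\OPT+(1+\epsilon)p\,f_{avg}(\pi^{apg}).
\]
Together with \eqref{eq:upper} and Lemma~\ref{lem:harm}, this shows $(1-q-\epsilon)\OPT\le(1+\epsilon)(p+1)f_{avg}(\pi^{apg})$. The theorem follows because $1-q\ge1/2$. $\Box$

\section{Non-Adaptive Case: Removing the Logarithm}
In this section there is a single realization. Thus $f:2^E\to\mathbb R_{\ge0}$ is an ordinary submodular function, and $S^*$ is an optimal independent set of the $p$-system. Write $f(e\mid A)=f(A+e)-f(A)$.

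The logarithm in Theorem~\ref{thm:main} arises because an item may be selected with probability about $(\ln p)/p$. Without adaptivity we can rerun the sweep and learn which items are selected too often. The Priced Greedy Algorithm (Algorithm~\ref{alg:price}) gives each item a price. The price rises in a round that selects the item and falls in every other round. The two rates balance at frequency $1/(p+1)$, and at this frequency the prices cancel out of the analysis.

\begin{algorithm}[h]
\caption{Priced Greedy Algorithm}
\label{alg:price}
\begin{algorithmic}[1]
\STATE $\eta=\epsilon/2$; $N=\lceil4\epsilon^{-2}\ln(2n)\rceil$; $z^1_e=M/n$ for all $e\in E$;
\FOR{$r=1,\dots,N$}
\STATE $A^r\leftarrow$ the output of a sweep with score $f(e\mid A)-z^r_e$;
\STATE $d^r_e\leftarrow\one[e\in A^r]-1/(p+1)$ and $z^{r+1}_e\leftarrow z^r_e(1+\eta d^r_e)$ for all $e\in E$;
\ENDFOR
\RETURN the set $A^r$ of largest value
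\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:price}
Let $f$ be non-negative and submodular, and let $\I$ be a $p$-system. Algorithm~\ref{alg:price} is deterministic, makes $O(n\epsilon^{-3}\log^2(n/\epsilon))$ value and independence queries, and has approximation ratio $p/(p+1)^2-3\epsilon$.
\end{theorem}

\emph{Proof:} The query bound holds because there are $N$ sweeps. For the ratio we use one known lemma and one lemma about the prices.

\begin{lemma}[\citealp{bfns}, Lemma 2.2]\label{lem:bfns}
Let $g$ be non-negative and submodular. If a random set $R$ contains each item with probability at most $\gamma$, not necessarily independently, then $\E[g(R)]\ge(1-\gamma)g(\emptyset)$.
\end{lemma}

\begin{lemma}\label{lem:prices}
Every item lies in at most $(1/(p+1)+\epsilon)N$ of the sets $A^r$. Moreover, $\frac1N\sum_r\langle z^r,d^r\rangle\ge-\epsilon M$.
\end{lemma}
\emph{Proof:} Prices stay positive. A price rises only when its item is selected, which requires the price to be below $M$. Hence $z_e^{N+1}\le2M$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
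\[
\ln(2n)\ge\ln\frac{z^{N+1}_e}{z^1_e}\ge\eta\sum_r d^r_e-\eta^2N .
\]
So $\frac1N\sum_r d^r_e\le\eta+\ln(2n)/(\eta N)\le\epsilon$, which is the first claim. For the second, the update rule telescopes to $\eta\sum_r\langle z^r,d^r\rangle=z^{N+1}(E)-z^1(E)\ge-M$, and $\eta N\ge1/\epsilon$. $\Box$

\medskip
Fix a round $r$. For $e\in S^*\setminus A^r$ let $y_e=\max\{0,f(e\mid A^r)-z^r_e\}$. Such an item fails every test it undergoes, so by submodularity these numbers satisfy the hypothesis of Lemma~\ref{lem:block}. Also $0\le\sum_{a\in A^r}\tau(a)\le f(A^r)-z^r(A^r)\le\OPT$. Therefore
\[
\sum_{e\in S^*\setminus A^r}y_e\le p\big(f(A^r)-z^r(A^r)\big)+\epsilon(p+1)\OPT .
\]
By submodularity,
\begin{align*}
f(S^*\cup A^r)&\le f(A^r)+\sum_{e\in S^*\setminus A^r}(y_e+z^r_e)\\
&\le(p+1)f(A^r)-p\,z^r(A^r)+z^r(E\setminus A^r)+\epsilon(p+1)\OPT\\
&=(p+1)\big(f(A^r)-\langle z^r,d^r\rangle+\epsilon\,\OPT\big).
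\end{align*}
Now choose $r$ uniformly at random and take expectations. Apply Lemma~\ref{lem:bfns} to $g(X)=f(S^*\cup X)$, and use both parts of Lemma~\ref{lem:prices}. This gives
\[
\Big(\frac p{p+1}-\epsilon\Big)\OPT\le(p+1)\Big(\max_r f(A^r)+2\epsilon\,\OPT\Big),
\]
and the theorem follows. $\Box$

\section{Matroid Case: Beyond One Quarter}
We return to the adaptive problem and let $\I$ be a matroid of rank $k$. Theorem~\ref{thm:main} gives a ratio close to $1/4$. Without adaptivity, $0.401$ is achievable \citep{bf24}. That algorithm relies on local search and rounding, which do not directly apply when selections are irrevocable.

Consider a current solution $A$ with partial realization $\psi$. Call $e\notin A$ \emph{available} if $A+e\in\I$. Throughout this section, spans, circuits and bases refer to the matroid obtained by contracting $A$ and restricting to the available items. For an available item $e$, define
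\[
m(e)=\max\{0,\Delta(e\mid\psi)\},\qquad
\theta(e)=\max\big\{\tau: e\in\mathrm{span}\{e':m(e')\ge\tau\}\big\}.
\]
The number $\theta(e)\ge m(e)$ bounds the marginal utility that is displaced by selecting $e$. For $\kappa\in[0,1]$, let
\[
C_\kappa=\{e\text{ available}: m(e)>0\text{ and }m(e)\ge\kappa\,\theta(e)\}.
\]
The Adaptive Relaxed Greedy Policy $\pi^{rel}$ (Algorithm~\ref{alg:rel}) repeatedly draws a random item and selects it if it lies in $C_\kappa$. The parameter $\kappa$ falls to zero over time, because displacing an item matters less when little time remains.

To define the schedule, let $\beta_0=0.568$ and
\[
h(\beta)=\min\Big\{\beta,\frac{2\beta-1}{1-\beta}\Big\},\qquad s(\beta)=\int_{\beta_0}^{\beta}\frac{dt}{h(t)},
\]
with $h(1)=1$. The function $h$ is positive and increasing on $[\beta_0,1]$. Let $\delta=1/\max\{n,1000\}$ and $N=\lceil s(1)/\delta\rceil$. For $1\le r\le N$, define $\beta_r$ by $s(\beta_r)=\min\{r\delta,s(1)\}$, and let $\kappa_r=(1-\beta_r)/\beta_r$. Then $\beta_N=1$ and
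\begin{equation}\label{eq:step}
0\le\beta_r-\beta_{r-1}\le\delta h(\beta_r).
\end{equation}

\begin{algorithm}[h]
\caption{Adaptive Relaxed Greedy Policy $\pi^{rel}$}
\label{alg:rel}
\begin{algorithmic}[1]
\STATE $A=\emptyset$; $\psi=\emptyset$;
\FOR{$r=1,\dots,N$}
\STATE draw at most one item $e_r$, each item of $E$ having probability $\delta$;
\IF{an item is drawn and $e_r\in C_{\kappa_r}$}
\STATE $A\leftarrow A+e_r$; observe the state of $e_r$ and add it to $\psi$;
\ENDIF
\ENDFOR
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:matroid}
Let $f$ be adaptive submodular and let $\I$ be a matroid of rank $k$. Then $f_{avg}(\pi^{rel})\ge0.312\,\OPT$. The policy makes $O(nk)$ value queries and polynomially many independence queries.
\end{theorem}

\emph{Proof:} The values $m(e)$ change only after a selection, so $n(k+1)$ value queries suffice. Each $\theta(e)$ is found by sorting these values and testing spans.

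For the ratio, let $S$ be independent in the contracted matroid and let $e$ be available. If $e\in S$ or $S+e$ is independent, put $b(e)=0$. Otherwise $S+e$ contains a unique circuit. Let $o(e)$ minimize $m$ among the items of $S$ on this circuit, and put $b(e)=m(o(e))$. The following exchange inequality is proved in the appendix.

\begin{lemma}\label{lem:exchange}
Let $\rho(\kappa)=\min\{1,1/\kappa-\kappa\}$, with $\rho(0)=1$. Then
\[
\sum_{e\in C_\kappa}\big(m(e)-\kappa\,b(e)\big)\ge\rho(\kappa)\,m(S).
\]
\end{lemma}

Along the run we maintain a set $S\subseteq S^*\setminus A$ with $A\cup S\in\I$, starting from $S=S^*$. When an item $e$ is selected, we update $S$ as follows. If $e\in S$, we delete $e$ from $S$. If $S+e$ contains a circuit, we delete $o(e)$ and record the \emph{charge} $b(e)$. Otherwise $S$ is unchanged.

Let $\pi_r$ denote the first $r$ rounds of $\pi^{rel}$. Let $G_r=f_{avg}(\pi_r)$ and $U_r=f_{avg}(\pi^{opt}@\pi_r)$. Let $P_r$ be the expected total charge, and $D_r\ge0$ the expected value of $m(S)$, after $r$ rounds. Each item of $S^*\setminus A$ either lies in $S$ or has been charged. By adaptive submodularity, its charge is at least its current marginal utility. So \eqref{eq:upper} gives
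\begin{equation}\label{eq:UGP}
U_r\le G_r+P_r+D_r .
\end{equation}

We bound $U_r$ from below by the argument of \citet[Lemma 1]{tang21}. For any set $C$ and any partial realization $\psi'$, selecting the items of $C$ one by one and using $f\ge0$ shows that
\[
\sum_{e\in C}\Delta(e\mid\psi')\ge-\E[f(\dom(\psi'),\Phi)\mid\Phi\sim\psi'].
\]
Apply this with $C=C_{\kappa_r}$ and the partial realization observed by $\pi^{opt}@\pi_{r-1}$. We obtain $U_r-U_{r-1}\ge-\delta U_{r-1}$, and hence $U_r\ge(1-\delta)^r\OPT$.

The draw in round $r$ is independent of $\Phi$ and of the earlier rounds. So Lemma~\ref{lem:exchange} gives
\begin{equation}\label{eq:gain}
(G_r-G_{r-1})-\kappa_r(P_r-P_{r-1})\ge\delta\rho(\kappa_r)D_{r-1}.
\end{equation}
Consider the potential $Z_r=\beta_rG_r-(1-\beta_r)P_r$. Substitution shows that $\beta_r\rho(\kappa_r)=h(\beta_r)$. Using \eqref{eq:gain}, then \eqref{eq:step} and \eqref{eq:UGP}, we get
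\begin{align*}
Z_r-Z_{r-1}&=\beta_r\big[(G_r-G_{r-1})-\kappa_r(P_r-P_{r-1})\big]+(\beta_r-\beta_{r-1})(G_{r-1}+P_{r-1})\\
&\ge\delta h(\beta_r)D_{r-1}+(\beta_r-\beta_{r-1})(G_{r-1}+P_{r-1})\\
&\ge(\beta_r-\beta_{r-1})U_{r-1}.
\end{align*}
Since $Z_0\ge0$ and $Z_N=G_N$,
\begin{equation}\label{eq:sum}
f_{avg}(\pi^{rel})\ge\OPT\sum_{r=1}^N(\beta_r-\beta_{r-1})(1-\delta)^{r-1}.
\end{equation}
The appendix shows that this sum exceeds $0.312$. $\Box$

\section{Conclusion}
For non-monotone submodular maximization over $p$-systems, the best factor attainable with polynomially many queries lies between $p+1/2$ and $p+2+1/p$. Under adaptive submodularity alone, the same bounds hold for $p$-extendible systems, and general $p$-systems cost at most an additional $\ln p+O(1)$. These upper bounds need only a nearly linear number of queries. For matroids we obtained the adaptive ratio $0.312$. It remains open whether the logarithm can be removed in the adaptive setting, and what the optimal adaptive ratio for matroids is.

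\section{Appendix}
\subsection{Proof of Lemma \ref{lem:exchange}}
For a set $X$ of available items, write $X_\tau=\{e\in X:m(e)\ge\tau\}$. Let $B$ be a base of maximum $m$-weight. For every $\tau$, the set $B_\tau$ spans all available items of weight at least $\tau$. Hence $\theta(e)\ge\tau$ exactly when $e\in\mathrm{span}(B_\tau)$. In particular $\theta(e)=m(e)$ for $e\in B$, so every item of $B$ with positive weight lies in $C_\kappa$. We need three observations.

First, if $b(e)\ge\tau>0$, then $e\in\mathrm{span}(S_\tau)$. Thus $b(e)\le\theta(e)$, and every term of the sum in the lemma is non-negative.

Second, for $\tau>0$ the set $\{e\in B\setminus S:b(e)\ge\tau\}\cup(B\cap S_\tau)$ is independent and lies in $\mathrm{span}(S_\tau)$. It therefore has at most $|S_\tau|$ items. Integrating over $\tau$ gives $\sum_{e\in B}b(e)\le m(S\setminus B)$.

Third, $\{e\in S:\theta(e)\ge\tau\}$ is independent and lies in $\mathrm{span}(B_\tau)$. Integrating over $\tau$ gives $\sum_{e\in S}\theta(e)\le m(B)$.

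By the first observation, we may keep only the terms with $e\in C_\kappa\cap(B\cup S)$. The other two observations then give
\begin{align*}
\sum_{e\in C_\kappa}\big(m(e)-\kappa b(e)\big)
&\ge m(B)-\kappa\,m(S\setminus B)+m\big((S\cap C_\kappa)\setminus B\big)\\
&\ge m(S\cap B)+\sum_{e\in S\setminus B}\Big(\theta(e)-\kappa m(e)+\one[e\in C_\kappa]\,m(e)\Big).
\end{align*}
If $e\in C_\kappa$ or $m(e)=0$, the last summand is at least $m(e)$, because $\theta(e)\ge m(e)$ and $\kappa\le1$. Otherwise $\kappa>0$ and $\theta(e)>m(e)/\kappa$, so the summand is at least $(1/\kappa-\kappa)m(e)$. $\Box$

\subsection{Evaluation of the Sum in (\ref{eq:sum})}
Let $\beta^*=(\sqrt5-1)/2$, the point where the two expressions in $h$ agree. Then
\[
s(\beta)=\frac14\ln\frac{2\beta-1}{2\beta_0-1}-\frac{\beta-\beta_0}{2}\quad(\beta\le\beta^*),\qquad
s(\beta)=s(\beta^*)+\ln\frac{\beta}{\beta^*}\quad(\beta\ge\beta^*).
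\]
With $\bar\beta=(\beta_0+\beta^*)/2$, these formulas give $s(\bar\beta)<0.0659$, $s(\beta^*)<0.1129$ and $s(1)<0.6$. The function $s$ is concave, so $e^{-s}$ is convex. Apply Jensen's inequality on $[\beta_0,\beta^*]$ and integrate exactly on $[\beta^*,1]$:
\begin{align*}
\int_{\beta_0}^1e^{-s(\beta)}\,d\beta
&\ge(\beta^*-\beta_0)e^{-s(\bar\beta)}+e^{-s(\beta^*)}\beta^*\ln\frac1{\beta^*}\\
&>0.05\cdot0.9362+0.8932\cdot0.2974>0.3124 .
\end{align*}
For $\beta\in[\beta_{r-1},\beta_r]$ we have $(r-1)\delta\le s(\beta)<1$. Since $1-\delta\ge e^{-\delta-\delta^2}$, it follows that $(1-\delta)^{r-1}\ge e^{-s(\beta)-\delta}\ge(1-\delta)e^{-s(\beta)}$. The sum in \eqref{eq:sum} is therefore at least $0.999\cdot0.3124>0.312$. $\Box$

\begin{thebibliography}{99}\small
\bibitem[Aggarwal et~al.(2011)]{agkm} Aggarwal G, Goel G, Karande C, Mehta A (2011) Online vertex-weighted bipartite matching and single-bid budgeted allocations. \emph{SODA}.
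\bibitem[Arora et~al.(2012)]{ahk} Arora S, Hazan E, Kale S (2012) The multiplicative weights update method: A meta-algorithm and applications. \emph{Theory of Computing} 8.
\bibitem[Badanidiyuru and Vondr\'ak(2014)]{bv} Badanidiyuru A, Vondr\'ak J (2014) Fast algorithms for maximizing submodular functions. \emph{SODA}.
\bibitem[Buchbinder and Feldman(2018)]{bf} Buchbinder N, Feldman M (2018) Deterministic algorithms for submodular maximization problems. \emph{ACM Transactions on Algorithms} 14(3).
\bibitem[Buchbinder and Feldman(2024)]{bf24} Buchbinder N, Feldman M (2024) Constrained submodular maximization via new bounds for DR-submodular functions. \emph{STOC}.
\bibitem[Buchbinder et~al.(2014)]{bfns} Buchbinder N, Feldman M, Naor J, Schwartz R (2014) Submodular maximization with cardinality constraints. \emph{SODA}.
\bibitem[Devanur et~al.(2013)]{djk} Devanur NR, Jain K, Kleinberg RD (2013) Randomized primal-dual analysis of RANKING for online bipartite matching. \emph{SODA}.
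\bibitem[Feldman et~al.(2017)]{fhk17} Feldman M, Harshaw C, Karbasi A (2017) Greed is good: Near-optimal submodular maximization via greedy optimization. \emph{COLT}.
\bibitem[Feldman et~al.(2023)]{fhk23} Feldman M, Harshaw C, Karbasi A (2023) How do you want your greedy: Simultaneous or repeated? \emph{Journal of Machine Learning Research} 24.
\bibitem[Feldman and Kuhnle(2026)]{fk} Feldman M, Kuhnle A (2026) Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
\bibitem[Feldman and Ward(2026)]{fw} Feldman M, Ward J (2026) Submodular maximization over a matroid $k$-intersection: Multiplicative improvement over greedy. arXiv:2602.08473.
\bibitem[Fisher et~al.(1978)]{fnw} Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study} 8.
\bibitem[Golovin and Krause(2011a)]{gk} Golovin D, Krause A (2011a) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research} 42.
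\bibitem[Golovin and Krause(2011b)]{gkm} Golovin D, Krause A (2011b) Adaptive submodular optimization under matroid constraints. arXiv:1101.4450.
\bibitem[Gotovos et~al.(2015)]{gkk} Gotovos A, Karbasi A, Krause A (2015) Non-monotone adaptive submodular maximization. \emph{IJCAI}.
\bibitem[Gupta et~al.(2010)]{grst} Gupta A, Roth A, Schoenebeck G, Talwar K (2010) Constrained non-monotone submodular maximization: Offline and secretary algorithms. \emph{WINE}.
\bibitem[Han et~al.(2021)]{han} Han K, Cui S, Zhu T, Tang J, Wu B, Huang H (2021) The power of randomization: Efficient and effective algorithms for constrained submodular maximization. arXiv:2106.07116.
\bibitem[Mirzasoleiman et~al.(2016)]{mbk} Mirzasoleiman B, Badanidiyuru A, Karbasi A (2016) Fast constrained submodular maximization: Personalized data summarization. \emph{ICML}.
\bibitem[Tang(2020)]{tang21} Tang S (2020) Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. arXiv:2008.05004.
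\bibitem[Tang(2022)]{tang22} Tang S (2022) Beyond pointwise submodularity: Non-monotone adaptive submodular maximization subject to knapsack and $k$-system constraints. \emph{Theoretical Computer Science} 936.
\end{thebibliography}

\end{document}
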